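# UBP2 Revisited: A Short Proof of the Infinite-Horizon Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic model-based RL explores by adding uncertainty bonuses to a planning objective. The preference-based planner UBP2 uses three such bonuses, for the reward, the dynamics and the terminal value. Nabail, Cheng, Wang and Rhinehart bound its discounted regret by $\mathcal O\big(H^3\sqrt N(\Gamma_{d,N\log N}^{3/2}+\Gamma_{r,N\log N}^{3/2})+e_{q,N}\big)$. Their proof tracks the bonuses separately and imports its two main estimates from earlier work. We give a short, self-contained proof. One coupling bounds the planning objective from both sides, and a determinant identity, applied to one point per episode, bounds the accumulated uncertainty. The argument removes the factor $H^3$ and covers episodes of fixed as well as growing length.

## 1 Introduction

An agent that learns from preferences knows neither its reward nor its dynamics, so it must explore to learn both. Uncertainty-Balanced Preference Planning (UBP2), due to Nabail et al. [1], plans $H$ steps ahead in a learned model, appends a learned terminal value, and rewards uncertainty in all three components. Its main guarantee [1, Theorem 5.8] bounds the discounted regret over $N$ episodes in terms of the information gain of two Gaussian process (GP) models.

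The existing proof runs through three papers. It applies a simulation lemma of Sukhija et al. [2], which rests on an estimate of Kakade et al. [3], to the reward and to each uncertainty. It then collects the cross terms and finishes by quoting the proof of [2, Theorem 5.5]. That proof lets episodes grow logarithmically in length, whereas the UBP2 algorithm keeps their length fixed.

In this paper, we prove the theorem from three textbook facts, stated in Appendix A.1. Our contributions are:

- We obtain optimism and the single-episode regret bound from one chain of inequalities (Lemma 5.7).
- We sum the reward and dynamics uncertainties together, with no potential lemma for batched updates and no schedule of episode lengths (Lemma 5.8).
- We deduce the regret bound of [1] without the factor $H^3$, simultaneously for all $N$ (Theorem 5.9).

## 2 Related Work

### 2.1 Regret of Optimistic Model-Based RL

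Kakade et al. [3] and Curi et al. [4] analyze planners that optimize over a confidence set of dynamics. Sukhija et al. [2] replace this optimization with a bonus and treat discounted returns for a known reward. Nabail et al. [1] add a learned reward and a terminal value. We keep the outline common to these works, which is to prove optimism and then sum uncertainties. We also unroll the terminal value as in [1]. In contrast to [1], we then enclose all the bonuses between two functions and never estimate them individually.

### 2.2 Simulation Lemmas and Posterior Variance

The simulation lemma goes back to Kearns and Singh [5]. Our inequality (7) is a version of it, and similar statements appear in [2, 6]. We prove it by the classical device of coupling two chains until they disagree; see [7, 8] for related arguments.

Keeping only the most uncertain point of each episode is an idea of Fan and Ming [9], who also compare Gaussian transitions in total variation. The determinant identity is that of Srinivas et al. [10], and the supermartingale argument is standard. Kakade et al. [3] use the Gaussian $\chi^2$ formula to compare true and learned transitions. We use it instead to compare two times on the same real trajectory, which is why episodes need not grow.

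## 3 Preliminaries

Write $x=(s,a)\in\mathbb R^{d_s}\times\mathcal A$ for a state-action pair. Policies $\pi\in\Pi$ are stationary and may be randomized. All functions are measurable. A real trajectory starts at $s_0\sim\rho_0$, takes its actions from $\pi$, and moves by $s_{t+1}=p^*(x_t)+w_t$. We write $\mathbb E_{\pi,p}$ for expectation when the mean dynamics are $p$ and the noise law is unchanged. For $\gamma\in(0,1)$ and bounded $g$, let

$$
J^\pi(g)=\mathbb E_{\pi,p^*}\sum_{t\ge0}\gamma^t g(x_t),\qquad \operatorname{osc}g=\sup g-\inf g .
$$

### 3.1 Reward and Regret

Preferences determine a reward only up to equivalence. As in [1], we fix a representative $r$, the proxy reward, so the return of $\pi$ is $J^\pi(r)$. In episode $n$, the agent chooses $\pi_n$ from past data and runs it from $\rho_0$ for a prescribed number $T_n\ge2$ of steps. (One-step episodes would record only pairs at initial states.) The lengths may be constant or growing. With $\pi^*\in\Pi$ optimal, the regret is

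$$
R_{\gamma,N}=\sum_{n=1}^N\big(J^{\pi^*}(r)-J^{\pi_n}(r)\big).
$$

### 3.2 Gaussian Process Models

The reward and dynamics models have kernels $k_r$ and $k_d$. For $i\in\{r,d\}$ and a finite list $Z$ of pairs, with repetitions allowed, the posterior variance and maximum information gain are

$$
v^i(x\mid Z)=k_i(x,x)-k_i(x,Z)\big(k_i(Z,Z)+\sigma^2I\big)^{-1}k_i(Z,x),
$$

$$
\Gamma_{i,M}=\sup_{|Z|\le M}\tfrac12\log\det\big(I+\sigma^{-2}k_i(Z,Z)\big).
$$

Put $\Gamma_M=\Gamma_{r,M}+\Gamma_{d,M}$.

Let $\mu_n^r,\mu_n^d$ be the model means used in episode $n$, and let $v_n^i$ be the posterior variance given all pairs from earlier episodes. The uncertainties are $\sigma_n^r=(v_n^r)^{1/2}$ and $\sigma_n^d=(d_sv_n^d)^{1/2}$. The latter is the Euclidean norm of the vector of coordinatewise standard deviations.

## 4 Coupling and Subsampling

The proof follows a single quantity, the total uncertainty

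$$
u_n=\sigma_n^r+\sigma_n^d .
$$

**Coupling.** Once its terminal value is unrolled, the planning objective is a discounted sum along an imagined trajectory. Each term exceeds the reward by at least a multiple of $\sigma_n^d$ and at most a multiple of $u_n$. We couple the imagined and real trajectories so that they separate at a rate controlled by $\sigma_n^d$. They coincide until then, so the cost of separation can be charged to either one. Charging the imagined trajectory gives optimism. Charging the real one bounds the regret of the episode.

**Subsampling.** We keep the point of each episode at which $u_n$ is largest. Discarding data only increases posterior variance, so this reduces the problem to a GP that receives one observation per round.

## 5 Theoretical Results

We use the hypotheses of [1, Theorem 5.8], except that continuity is not needed.

**Assumption 5.1 (Gaussian noise).** The $w_t$ are i.i.d. $\mathcal N(0,\sigma^2I)$ with $\sigma>0$.

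**Assumption 5.2 (RKHS regularity).** The reward $r$ and the coordinates $p_j^*$ have norm at most $B$ in the reproducing kernel Hilbert spaces of $k_r$ and $k_d$, respectively. Both kernels satisfy $k_i(x,x)\le\kappa$.

The reproducing property gives $|r|,|p_j^*|\le B\sqrt\kappa$. Hence

$$
\Delta:=\operatorname{osc}r\le2B\sqrt\kappa,\qquad D:=\sup_{x,x'}\|p^*(x)-p^*(x')\|\le2B\sqrt{d_s\kappa}.
$$

Also $0\le u_n\le\bar u:=(1+\sqrt{d_s})\sqrt\kappa$.

**Assumption 5.3 (Well-calibrated models).** There are nonnegative, nondecreasing sequences $\beta_n^r,\beta_n^d$, with $\beta_N^r,\beta_N^d=\mathcal O(\Gamma_{N\log N}^{1/2})$, such that with probability at least $1-\delta/2$,

$$
|r-\mu_n^r|\le\beta_n^r\sigma_n^r,\qquad \|p^*-\mu_n^d\|\le\beta_n^d\sigma_n^d\qquad\text{everywhere, for all }n. \tag{1}
$$

This follows from the calibration hypothesis of [1, Definition D.1], taken at level $\delta/2$, with its rates $\beta_n^i=\mathcal O(\Gamma_{i,n}^{1/2})$.

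**Assumption 5.4 (Error and uncertainty of $Q$).** There are constants $\alpha_r,\alpha_d>0$ such that, for all $n$, $\pi$ and $x$, the value estimate $\hat Q_n^\pi$ and its uncertainty $\sigma_n^{q,\pi}$ satisfy

$$
\Big|\hat Q_n^\pi(x)-\mathbb E_{\pi,p}\Big[\sum_{t\ge0}\gamma^t\mu_n^r(x_t)\,\Big|\,x_0=x\Big]\Big|\le\epsilon_{q,n},
$$

$$
\sigma_n^{q,\pi}(x)=\mathbb E_{\pi,p}\Big[\sum_{t\ge0}\gamma^t(\alpha_r\sigma_n^r+\alpha_d\sigma_n^d)(x_t)\,\Big|\,x_0=x\Big].
$$

These are Assumptions 5.3 and 5.4 of [1], in the form used in its Appendix D.3, where $p=\mu_n^d$. We allow either $p=\mu_n^d$ or $p=p^*$, with the same choice in both lines. Put $e_{q,N}=\sum_{n\le N}\epsilon_{q,n}$.

**Definition 5.5 (Optimistic planning objective).** For a planning horizon $H\ge1$, let

$$
U_n(\pi)=\mathbb E_{\pi,\mu_n^d}\Big[\sum_{t<H}\gamma^t\big(\mu_n^r+a_n\sigma_n^r+b_n\sigma_n^d\big)(x_t)+\gamma^H\big(\hat Q_n^\pi+c_n\sigma_n^{q,\pi}\big)(x_H)\Big].
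$$

With $\lambda_n=\dfrac{\gamma\beta_n^d}{2\sigma(1-\gamma)}$, the coefficients may be any numbers that satisfy

$$
\min\{a_n,c_n\alpha_r\}\ge\beta_n^r,\qquad \min\{b_n,c_n\alpha_d\}\ge\Delta\lambda_n \tag{2}
$$

and are $\mathcal O(\Gamma_{N\log N}^{1/2})$ uniformly in $n\le N$.

Under the calibration rates of [1], the smallest such coefficients have the orders prescribed in [1, Lemma 5.7]. Larger constant factors are also allowed.

**Assumption 5.6 (Exact planning).** The policy $\pi_n$ maximizes $U_n$ over $\Pi$.

The first lemma shows that the objective is optimistic and bounds its excess. Define

$$
L_n=\beta_n^r+\max\{a_n,b_n,c_n\alpha_r,c_n\alpha_d\},\qquad C_n=L_n+\lambda_n(\Delta+L_n\bar u).
$$

**Lemma 5.7 (Two-sided bound on the objective).** *Let Assumptions 5.1, 5.2 and 5.4 hold. On the event (1), for all $n$ and $\pi$,*

$$
-\gamma^H\epsilon_{q,n}\le U_n(\pi)-J^\pi(r)\le C_nJ^\pi(u_n)+\gamma^H\epsilon_{q,n}.
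$$

The second lemma holds however the policies are chosen from past data. Put $T=\min_nT_n$ and

$$
\theta=(1+d_s)\sigma^2,\qquad K=e^{D^2/(2\sigma^2)},\qquad W_N=\sqrt{N(\theta+\bar u^2)\big(2\Gamma_N+\log(2/\delta)\big)} .
$$

**Lemma 5.8 (Cumulative uncertainty).** *Let Assumptions 5.1 and 5.2 hold. With probability at least $1-\delta/2$, for all $N$,*

$$
(1-\gamma)\sum_{n=1}^NJ^{\pi_n}(u_n)\le W_N+\min\Big\{\bar u\sum_{n=1}^N\gamma^{T_n},\;K\gamma^TW_N\Big\}. \tag{3}
$$

Together the lemmas give the regret bound.

**Theorem 5.9 (Infinite-horizon regret bound).** *Let Assumptions 5.1–5.4 and 5.6 hold. With probability at least $1-\delta$, for all $N\ge3$,*

$$
R_{\gamma,N}\le\mathcal O\Big(\sqrt N\big(\Gamma_{d,N\log N}^{3/2}+\Gamma_{r,N\log N}^{3/2}\big)\Big)+2\gamma^He_{q,N}.
$$

*The implied constant depends only on $\gamma,\sigma,d_s,\kappa,B,\alpha_r,\alpha_d,\delta$ and the constants in Assumption 5.3 and Definition 5.5.*

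Since $H\ge1$, this implies [1, Theorem 5.8]. The constant $K$ matters only for short episodes. If $T_n\ge\log n/(2\log(1/\gamma))$, a logarithmic schedule of the kind used in [2], the first entry of the minimum in (3) is at most $2\bar u\sqrt N$. For a fixed length $T\ge D^2/(2\sigma^2\log(1/\gamma))$, the second entry is at most $W_N$. All proofs are in Appendix A.

## 6 Conclusion

The regret bound for UBP2 follows from two statements about the total uncertainty $u_n$. Up to value-estimation error, its discounted sum controls the regret of an episode. Its largest observed value in each episode is in turn controlled by the information gain. The planning horizon enters only by discounting the value-estimation error.

## 7 Limitations

As in [1], calibration of a reward learned from preferences is a hypothesis, and so is the form of the value uncertainty. The bound is sublinear only if $e_{q,N}$ and the information gains grow slowly enough. On an unbounded state space, the information gain of common kernels can be linear [11]. We treat the main theorem of [1], which has Gaussian noise, and not the sub-Gaussian variant in its appendix.

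## A Proofs

### A.1 Definitions and Standard Facts

**Gaussian shifts.** Let $\varphi_y$ be the density of $\mathcal N(y,\sigma^2I)$, and let $\Phi$ be the standard normal distribution function. Direct integration gives

$$
\mathrm{TV}(\varphi_y,\varphi_{y'})=2\Phi\Big(\frac{\|y-y'\|}{2\sigma}\Big)-1\le\frac{\|y-y'\|}{2\sigma}, \tag{4}
$$

$$
\int\varphi_y^2/\varphi_{y'}=e^{\|y-y'\|^2/\sigma^2}. \tag{5}
$$

A maximal coupling shares the mass $\min\{\varphi_y,\varphi_{y'}\}$ between two draws, which then differ with probability $\mathrm{TV}(\varphi_y,\varphi_{y'})$.

**Posterior variances.** The quantity $v^i(x\mid Z)$ is a Gaussian conditional variance, so it cannot increase when points are added to $Z$. For any $z_1,\dots,z_N$, taking successive Schur complements gives

$$
\prod_{n=1}^N\big(1+\sigma^{-2}v^i(z_n\mid z_1,\dots,z_{n-1})\big)=\det\big(I+\sigma^{-2}[k_i(z_j,z_l)]_{j,l\le N}\big)\le e^{2\Gamma_{i,N}}. \tag{6}
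$$

**Ville's inequality [12].** A nonnegative supermartingale started at $1$ ever reaches a level $c>1$ with probability at most $1/c$.

### A.2 Analysis of the Planning Objective

*Proof of Lemma 5.7.* Fix $n$, $\pi$ and models satisfying (1), and drop $n$ and $\pi$ from the notation. The imagined trajectory $(\hat x_t)$ starts from $\rho_0$ and follows $\pi$. Its mean dynamics are $\mu^d$ for the first $H$ transitions and the map $p$ of Assumption 5.4 afterwards. Put $\hat J(g)=\mathbb E\sum_t\gamma^tg(\hat x_t)$.

**Coupling.** Start a real trajectory at $x_0=\hat x_0$. While the two trajectories agree, couple their next states maximally, and use the same action if those states agree. From the first disagreement, at time $\tau\in\{1,2,\dots,\infty\}$, run them independently. By (1) and (4),

$$
\Pr(\tau=t+1)\le\frac{\beta^d}{2\sigma}\,\mathbb E\big[\mathbf 1_{\tau>t}\,\sigma^d(x_t)\big]=\frac{\beta^d}{2\sigma}\,\mathbb E\big[\mathbf 1_{\tau>t}\,\sigma^d(\hat x_t)\big].
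$$

Multiplying by $\gamma^{t+1}$ and summing gives $\mathbb E\gamma^\tau\le(1-\gamma)\lambda\min\{J(\sigma^d),\hat J(\sigma^d)\}$. For bounded $g$, the discounted sums along the two trajectories differ by at most $\gamma^\tau\operatorname{osc}(g)/(1-\gamma)$. Therefore

$$
|J(g)-\hat J(g)|\le\lambda\operatorname{osc}(g)\min\{J(\sigma^d),\hat J(\sigma^d)\}. \tag{7}
$$

**Unrolling.** By Assumption 5.4 and the Markov property at time $H$, the objective $U$ is within $\gamma^H\epsilon_q$ of

$$
\bar U=\mathbb E\sum_{t\ge0}\gamma^tg_t(\hat x_t),\qquad
g_t=\begin{cases}\mu^r+a\sigma^r+b\sigma^d,&t<H,\\ \mu^r+c\alpha_r\sigma^r+c\alpha_d\sigma^d,&t\ge H.\end{cases}
$$

In both cases, (1) and (2) give $r+\Delta\lambda\sigma^d\le g_t\le r+Lu$. Apply (7) to $r$ and to $r+Lu$, noting that $\operatorname{osc}(r+Lu)\le\Delta+L\bar u$ and $\sigma^d\le u$:

$$
J(r)\le\hat J(r+\Delta\lambda\sigma^d)\le\bar U\le\hat J(r+Lu)\le J(r+Lu)+\lambda(\Delta+L\bar u)J(u).
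$$

The right side equals $J(r)+CJ(u)$. ∎

### A.3 Analysis of the Cumulative Uncertainty

*Proof of Lemma 5.8.* Let $\mathbb E_n$ denote expectation given everything that precedes episode $n$, including the choice of $\pi_n$. Let $z_n$ be the first maximizer of $u_n$ among the $T_n$ pairs observed in that episode. Put $m_n=(\mathbb E_n[u_n(z_n)^2])^{1/2}$.

**One point per episode.** By Cauchy–Schwarz, $u_n^2\le(1+d_s)(v_n^r+v_n^d)$, so

$$
1+u_n^2/\theta\le(1+\sigma^{-2}v_n^r)(1+\sigma^{-2}v_n^d).
$$

The data preceding episode $n$ include $z_1,\dots,z_{n-1}$. Monotonicity of the variance and (6) thus give

$$
\prod_{n=1}^N\big(1+u_n(z_n)^2/\theta\big)\le e^{2\Gamma_N}. \tag{8}
$$

For $0\le y\le\bar u^2$ we have $(1+y/\theta)^{-1}\le1-y/(\theta+\bar u^2)$. Hence $\mathbb E_n\big[(1+u_n(z_n)^2/\theta)^{-1}\big]\le e^{-m_n^2/(\theta+\bar u^2)}$, and

$$
\prod_{n=1}^N\frac{e^{m_n^2/(\theta+\bar u^2)}}{1+u_n(z_n)^2/\theta}
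$$

is a nonnegative supermartingale started at $1$. By Ville's inequality, it stays below $2/\delta$ with probability at least $1-\delta/2$. On that event, (8) gives $\sum_{n\le N}m_n^2\le W_N^2/N$. By Cauchy–Schwarz,

$$
\sum_{n=1}^Nm_n\le W_N\qquad\text{for all }N. \tag{9}
$$

**From that point to the whole trajectory.** Extend the trajectory $(x_t)$ of episode $n$, unobserved, to all times. For $t<T_n$, we have $\mathbb E_nu_n(x_t)\le m_n$ by the choice of $z_n$. For $t\ge T_n$, this expectation is at most $\bar u$, and we claim that it is also at most $Km_n$.

Let $h(s)=\mathbb E_{a\sim\pi_n(s)}u_n(s,a)$. For $y,y'$ in the range of $p^*$, Cauchy–Schwarz and (5) give

$$
\Big(\int h\,\varphi_y\Big)^2\le K^2\int h^2\varphi_{y'} .
$$

Fix $y$ and average over $y'=p^*(x_0)$. The right side becomes $K^2\mathbb E_n[h(s_1)^2]$. This is at most $K^2\mathbb E_n[u_n(x_1)^2]\le K^2m_n^2$, because $T_n\ge2$. So $\int h\,\varphi_y\le Km_n$ for every $y$ in the range of $p^*$. Averaging over $y=p^*(x_{t-1})$ proves the claim.

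Summing over $t$ with weights $(1-\gamma)\gamma^t$ now gives

$$
(1-\gamma)J^{\pi_n}(u_n)\le m_n+\gamma^{T_n}\min\{\bar u,Km_n\}.
$$

Sum over $n$ and apply (9). ∎

### A.4 Analysis of the Regret

*Proof of Theorem 5.9.* With probability at least $1-\delta$, both (1) and (3) hold. By Lemma 5.7 and Assumption 5.6,

$$
J^{\pi^*}(r)-\gamma^H\epsilon_{q,n}\le U_n(\pi^*)\le U_n(\pi_n)\le J^{\pi_n}(r)+C_nJ^{\pi_n}(u_n)+\gamma^H\epsilon_{q,n}.
$$

Summing over $n$ and applying (3) gives, for every $N\ge1$,

$$
R_{\gamma,N}\le\frac{\max_{n\le N}C_n}{1-\gamma}\Big(W_N+\min\Big\{\bar u\sum_{n=1}^N\gamma^{T_n},\,K\gamma^TW_N\Big\}\Big)+2\gamma^He_{q,N}.
$$

We may assume $\Gamma_1>0$, since otherwise $r=0$ and there is no regret. For $n\le N$, both $L_n$ and $\lambda_n$ are $\mathcal O(\Gamma_{N\log N}^{1/2})$, so $C_n=\mathcal O(\Gamma_{N\log N})$. The factor in parentheses is at most $(1+K)W_N=\mathcal O(\sqrt{N\Gamma_N})$. Finally, for $N\ge3$,

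$$
\Gamma_{N\log N}\,\Gamma_N^{1/2}\le\Gamma_{N\log N}^{3/2}\le\sqrt2\,\big(\Gamma_{d,N\log N}^{3/2}+\Gamma_{r,N\log N}^{3/2}\big).
$$

This is the stated bound. ∎
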